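\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[textheight=630pt,textwidth=468pt,centering]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\overrightarrow{W}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Critical step size decay for stochastic gradient descent]{The critical step size decay of stochastic gradient descent for learning linear neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
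We study how slowly the step sizes of stochastic gradient descent may decay when a linear neural network is trained on finitely many samples with the square loss and no regularization. We show that on generic data the sampling noise restores approximate balancedness of the layers. For two layers, the iterates stay bounded with high probability for step sizes of order $(\log k)^{-1/2}$, and for $\exp(c/\eta^2)$ iterations with a constant step size $\eta$. Both statements are optimal: if the hidden layer is a bottleneck, then any slower decay makes the iterates unbounded almost surely. For arbitrary depth and equal hidden widths not exceeding the rank of the data, step sizes $o(1/\log k)$ lead to the global minimum with high probability whenever gradient flow does. Without label noise the situation is different. For linear auto-encoders of any depth, the weights become unbounded already for step sizes of order $k^{-1/2}$, although the loss converges.
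\end{abstract}

\maketitle

\section{Introduction}

Neural networks are usually trained by stochastic gradient descent (SGD) with step sizes that are constant or decay slowly. Most of the convergence theory for SGD begins by assuming that the iterates are bounded, or that the loss is coercive or has a Lipschitz gradient. The last two assumptions fail already for linear networks, where one layer can be scaled up and the next one down without changing the loss. This leaves two basic questions. Does anything keep the weights bounded during a long run of SGD? If so, for which step sizes?

For full gradient descent on linear networks the matter was settled by Nguegnang, Rauhut and Terstiege \cite{NRT}, building on \cite{BRTW,DHL}. Gradient flow conserves the differences $W_{j+1}^TW_{j+1}-W_jW_j^T$ between consecutive layers. A gradient step changes them by at most a multiple of its squared length, and the sum of these squares is controlled by the decrease of the loss. The network thus remains approximately \emph{balanced}, which bounds the weights. For SGD the sample gradients do not vanish at a minimizer, so the same estimate gives an error of order $\sum_k\eta_k^2$. It gives no uniform bound for constant step sizes, or even for $\eta_k\sim k^{-1/2}$.

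In this article we go beyond square summable step sizes. For two layers and generic data we prove that SGD remains bounded with high probability as long as
\[
\sum_k \exp(-c/\eta_k^2)
\]
is small, and we prove a matching converse for networks with a bottleneck. The critical decay is therefore $(\log k)^{-1/2}$. The positive result also holds at every depth for hidden width one. For deep networks with larger, equal hidden widths we obtain convergence to the global minimum for step sizes $o(1/\log k)$, provided that gradient flow finds this minimum. A weaker result, which still covers $\eta_k\sim k^{-1/2}$, holds for all architectures and initializations.

The proofs rest on two facts about linear networks of arbitrary depth. First, while the network is approximately balanced, \emph{no} order of the samples can drive the weights out of a certain bounded set. Second, the changes of the imbalance telescope over the layers, and on noisy data they point back towards balancedness on average. An escape must therefore change the imbalance against its drift in increments of size $\eta^2$. This takes about $\eta^{-2}$ atypical samples, which explains the exponent. For the converse we show that a long run of samples from a small subset of the data does cause an escape.

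\medskip

The closest earlier work is by Nguegnang, Bah, Rauhut and Terstiege \cite{NBRT}. They prove boundedness of SGD after adding a penalty of degree at least $2N$ to the loss of an $N$-layer network, deduce convergence for square summable step sizes, and leave the unregularized case open. Wide linear residual networks are treated in \cite{ZLG}. In stochastic approximation, the decay $o(1/\log k)$ is the classical condition under which iterates that are known to be bounded follow the mean flow \cite{Benaim}. Correspondingly, large deviations of SGD on coercive losses occur on the scale $\exp(c/\eta)$ \cite{AIMM}. The idea that gradient noise moves the conserved quantities, and may move them towards an equilibrium, is due to \cite{Kunin,Ziyin}, where it is developed for continuous-time models; see \cite{Xu} for the role of label noise. Motion along a manifold of minimizers during $O(\eta^{-2})$ steps is described in \cite{LWA}. Our results concern the discrete algorithm over exponentially long and infinite horizons. Our bound for arbitrary sample orders is inspired by the theorem that successive projections onto finitely many affine subspaces stay bounded \cite{ADW,Meshulam}, which corresponds to a single layer.

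\medskip

Section~\ref{sec:main} recalls the results for gradient flow and gradient descent and states our theorems. Section~\ref{sec:bounded} proves boundedness, Section~\ref{sec:conv} proves convergence, and Section~\ref{sec:unstable} proves the converse statements.

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\sigma_h(A)$ for the $h$-th largest singular value of $A$. The Frobenius norm and inner product of matrices, and of tuples of matrices, are $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$. The positive constants $c,C$ may change from line to line. They never depend on the step sizes or on the iteration number.

\section{Linear Neural Networks and Stochastic Gradient Descent Analysis}\label{sec:main}

A linear network with $N\ge2$ layers is a tuple $\W=(W_1,\dots,W_N)$ with $W_j\in\RR^{d_j\times d_{j-1}}$, where $d_0=d_x$ and $d_N=d_y$. We call $d_1,\dots,d_{N-1}$ the hidden widths and write $W=W_N\cdots W_1$. The inputs $x_1,\dots,x_m\in\RR^{d_x}$ and labels $y_1,\dots,y_m\in\RR^{d_y}$ are the columns of matrices $X$ and $Y$. We set
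\[
\ell_i(\W)=\frac12\|Wx_i-y_i\|^2,\qquad L^N(\W)=\frac1m\sum_{i=1}^m\ell_i(\W)=L^1(W),\qquad L_0=L^N(0).
\]
Stochastic gradient descent is the iteration
\begin{equation}\label{SGD}
\W(k+1)=\W(k)-\eta_k\nabla\ell_{i_k}(\W(k)),
\end{equation}
where the $i_k$ are independent and uniform on $\{1,\dots,m\}$. \emph{Throughout, the step sizes are deterministic, positive and nonincreasing.} The exit time from the ball of radius $\rho$ is
\[
T_\rho=\inf\{k:\|\W(k)\|_F>\rho\}.
\]

\subsection{Gradient flow and gradient descent analysis}

We measure the imbalance of a network by
\[
D_j=W_{j+1}^TW_{j+1}-W_jW_j^T,\qquad \D(\W)=\sum_{j=1}^{N-1}\|D_j\|_F^2,
\]
and call $\W$ balanced if $\D(\W)=0$. The matrices $D_j$ are constant along the gradient flow of $L^N$. The following results are known.

\begin{theorem}\label{thm:known}
Let $XX^T$ have full rank.
\begin{itemize}
\item[(a)] \cite{BRTW} For almost all initializations, gradient flow converges to a tuple whose product minimizes $L^1$ among the matrices of the same rank. If $N=2$, the limit is a global minimizer of $L^N$ for almost all initializations.
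\item[(b)] \cite[Theorem 2.4]{NRT} For every initialization, gradient descent with sufficiently small, non-summable step sizes converges to a critical point of $L^N$.
\end{itemize}
\end{theorem}

We will also use \cite[Proposition 3.2]{NRT}, which implies that every tuple satisfies
\begin{equation}\label{eq:NRT}
\|W_j\|^2\le\|W\|^{2/N}+(N+1)^2\,\D(\W)^{1/2},\qquad j=1,\dots,N.
\end{equation}

\subsection{Stochastic gradient descent analysis}

The behavior of SGD depends on whether the labels contain noise in every direction. We express this as follows.

\begin{definition}
The data are \textbf{noisy} if the points $(x_i,y_i)\in\RR^{d_x+d_y}$ are not contained in a union of three hyperplanes through the origin.
\end{definition}

Almost all data sets with $m\ge3(d_x+d_y)$ are noisy. For noisy data $XX^T$ has full rank.

\begin{theorem}\label{thm:bounded}
Let the data be noisy. Assume that $N=2$, or that $N$ is arbitrary and all hidden widths are one. For every bounded set $\mathcal B$ of initializations there are $\rho,c,\bar\eta>0$ such that, if $\W(0)\in\mathcal B$ and $\eta_0\le\bar\eta$, then
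\[
\PP(T_\rho\le n)\le\sum_{k=0}^{n-1}\exp(-c/\eta_k^2)\qquad\text{for all }n\in\NN.
\]
\end{theorem}

The next theorem gives convergence to the global minimum and allows wider deep networks.

\begin{theorem}\label{thm:global}
Let the data be noisy. Assume that $N=2$, or that $N$ is arbitrary and all hidden widths equal some $h\le\rank(YX^T)$. Suppose that gradient flow started at $\W(0)$ converges to a global minimizer of $L^N$. Then there are $c,\bar\eta>0$ with the following property. If
\[
\eta_0\le\bar\eta,\qquad\sum_k\eta_k=\infty,\qquad\eta_k\log k\to0,
\]
then, with probability at least $1-\sum_{k\ge0}\exp(-c/\eta_k)$, the iterates are bounded and $L^N(\W(k))\to\min L^N$.
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(a)] Theorem~\ref{thm:global} applies to $\eta_k=\eta(k+1)^{-\gamma}$ for every $\gamma\in(0,1]$, and the probability tends to one as $\eta\to0$.
\item[(b)] By Theorem~\ref{thm:known}(a), the hypothesis on gradient flow holds for almost all initializations if $N=2$. For $N\ge3$ it holds for almost all initializations whose loss is smaller than that of every matrix of rank less than $h$.
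\item[(c)] For balanced initializations the widths may be arbitrary. In this case the range of $W_j(0)$ equals that of $W_{j+1}(0)^T$ and has dimension $h=\rank W(0)$. By formula \eqref{eq:grad} below, the ranges of $W_j(k)$ and $W_{j+1}(k)^T$ stay in this subspace. In orthonormal bases of these subspaces, \eqref{SGD} is SGD with all hidden widths equal to $h$. In particular, Theorem~\ref{thm:bounded} covers balanced networks with one output of any depth and widths.
\end{itemize}
\end{remark}

Without assumptions on the noise or the widths the weights may grow, but only slowly. Let $\mathcal V$ be the set of critical values of the restrictions of $L^1$ to the manifolds of matrices of fixed rank. It is finite by the semialgebraic Sard theorem \cite{BCR}.

\begin{theorem}\label{thm:general}
Let $XX^T$ have full rank, and let the architecture and $\W(0)$ be arbitrary. Let $\varepsilon>0$ and $\eta_k=\eta(k+1)^{-\gamma}$ with $\frac12-\frac1{4N}<\gamma\le\frac12$. There is $K$ such that, with probability tending to one as $\eta\to0$,
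\[
L^N(\W(k))\le L^N(\W(0))+\varepsilon,\qquad\|\W(k)\|_F^4\le K\Big(1+\sum_{l<k}\eta_l^2\Big)\qquad\text{for all }k,
\]
and $L^N(\W(k))$ converges to an element of $\mathcal V$.
\end{theorem}

For the converse statements, let $h$ be the smallest hidden width and suppose that the network has a \emph{bottleneck}, that is, $h<\min\{d_x,d_y\}$. We use two conditions of general position.
\begin{itemize}
\item[(G1)] We have $m>h$, any $h+1$ inputs are linearly independent, any $h+1$ labels are linearly independent, and no two labels are orthogonal.
\item[(G2)] We have $\rank(YX^T)\ge2$, the vectors $(y_i/\|y_i\|,x_i/\|x_i\|)$ span $\RR^{d_y+d_x}$, and no matrix $A$ of rank one or two satisfies $y_i^TAx_i=0$ for all $i$.
\end{itemize}
Both hold for almost all data if $m\ge3(d_x+d_y)$. For the last requirement, note that each $A$ confines the data to a set of codimension $m$, while $A$ ranges over a semialgebraic set of dimension at most $2(d_x+d_y)$.

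\begin{theorem}\label{thm:unstable}
Assume that the network has a bottleneck and that (G1) holds.
\begin{itemize}
\item[(a)] Let $Y=\Phi X$ for some matrix $\Phi$. If $\eta_k\to0$ and $\sum_k\eta_k^2=\infty$, then almost surely the iterates are unbounded or $\limsup_kL^N(\W(k))\ge L_0$.
\item[(b)] Let $\eta_k\to0$ and $\eta_k^2\log k\to\infty$. Then almost surely the iterates are unbounded or, for every $\varepsilon>0$, the set of $k$ with $L^N(\W(k))\le L_0-\varepsilon$ has density zero.
\end{itemize}
Assume in addition that $N=2$ and that (G2) holds.
\begin{itemize}
\item[(c)] Let the step sizes be as in (b), with $\eta_0\max_i\|x_i\|\|y_i\|<1$. Then, for almost all initializations, the iterates are almost surely unbounded.
\item[(d)] For every $\rho$ and $\W(0)\ne0$ there is $C$ such that $\E T_\rho\le\exp(C/\eta^2)$ for all sufficiently small constant step sizes $\eta$.
\end{itemize}
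\end{theorem}

The second alternative in (b) means that, at almost all times, the network does essentially no better than the zero network. Theorem~\ref{thm:bounded} and parts (c) and (d) together identify the critical decay.

\begin{corollary}\label{cor:sharp}
Let $N=2$, $d_1<\min\{d_x,d_y\}$ and $m\ge3(d_x+d_y)$. For almost all data and initializations the following holds.
\begin{itemize}
\item[(a)] Let $\eta_k=\eta\,(\log(k+3))^{-\beta}$. If $\beta\ge\frac12$, the iterates are bounded with probability tending to one as $\eta\to0$. If $0<\beta<\frac12$, they are almost surely unbounded for every sufficiently small $\eta$.
\item[(b)] For every sufficiently large $\rho$ there are $c,C>0$ such that all sufficiently small constant step sizes $\eta$ satisfy $\exp(c/\eta^2)\le\E T_\rho\le\exp(C/\eta^2)$.
\end{itemize}
\end{corollary}

The noise assumption in Theorems~\ref{thm:bounded} and \ref{thm:global} cannot be dropped. Consider an auto-encoder, $Y=X$, of any depth with a bottleneck and $m\ge d_x$ generic inputs. Let $L^N(\W(0))<L_0$ and $\eta_k=\eta/\sqrt{k+1}$. By Theorems~\ref{thm:general} and \ref{thm:unstable}(a), with probability tending to one as $\eta\to0$, the loss converges while the weights are unbounded.

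We have not determined the critical decay for all architectures. For $N\ge3$ and equal hidden widths $h\ge2$, our results leave a gap between $1/\log k$ and $(\log k)^{-1/2}$. For $N\ge3$ we do not exclude the second alternative in Theorem~\ref{thm:unstable}(b), and we prove no converse without a bottleneck.

\section{Boundedness of the iterates}\label{sec:bounded}

This section proves Theorem~\ref{thm:bounded}. Consider one step $\W^+=\W-\eta G$ with a sample $(x,y)=(x_i,y_i)$ and $G=\nabla\ell_i(\W)$. In statements about one step, $\E$ is the average over $i$. We write
\[
A_j=W_j\cdots W_1,\quad B_j=W_N\cdots W_{j+1},\quad r=Wx-y,\quad f_j=A_jx,\quad b_j=B_j^Tr
\]
for $j=0,\dots,N$, where empty products are identities. The components of $G$ are
\begin{equation}\label{eq:grad}
G_j=b_jf_{j-1}^T.
\end{equation}
Since $W_{j+1}^TG_{j+1}=b_jf_j^T=G_jW_j^T$, the terms of first order in the update of $D_j$ cancel, as in \cite{DHL,NRT}. Hence
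\begin{equation}\label{eq:Dstep}
D_j^+=D_j+\eta^2\Delta_j,\qquad\Delta_j=\|b_{j+1}\|^2f_jf_j^T-\|f_{j-1}\|^2b_jb_j^T.
\end{equation}
We collect these matrices in tuples $D$ and $\Delta$.

\subsection{Auxiliary bounds}

All our bounds on escape probabilities come from the following form of a standard drift argument, cf.\ \cite{Hajek}.

\begin{lemma}\label{lem:barrier}
Let $(V_k)_{k\ge k_0}$ be a real process adapted to $(\mathcal F_k)$, let $T$ be a stopping time, $a\in\RR$, $b>0$, and let $\varepsilon_k>0$ be nonincreasing. Assume that $V_{k+1}-V_k\le b/2$ on $\{k<T\}$, and that
\[
\E\big[e^{(V_{k+1}-V_k)/\varepsilon_k}\mid\mathcal F_k\big]\le1\qquad\text{on }\{k<T,\ a<V_k<a+b\}.
\]
Then the probability that $V_l\le a$ and $V_k\ge a+b$ for some $k_0\le l<k\le\min\{T,n\}$ is at most $\sum_{l=k_0}^{n-1}e^{-b/(2\varepsilon_l)}$.
\end{lemma}

\begin{proof}
Fix $l$ and condition on $\mathcal F_{l+1}$, on the event $l<T$, $V_l\le a<V_{l+1}$. Stop the process $e^{(V_k-a)/\varepsilon_l}$, $k\ge l+1$, at $T$ or when $V_k$ leaves $(a,a+b)$. Since $\varepsilon_k\le\varepsilon_l$, Jensen's inequality shows that it is a nonnegative supermartingale. Its initial value is at most $e^{b/(2\varepsilon_l)}$, so it reaches $e^{b/\varepsilon_l}$ with probability at most $e^{-b/(2\varepsilon_l)}$. Every upcrossing contains such an excursion, and we sum over $l$.
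\end{proof}

To verify the hypothesis we will use that $e^t\le1+t+t^2$ for $|t|\le1$. For a random variable $\xi$ this gives
\begin{equation}\label{eq:mgf}
|\xi|\le C\eta^2\ \text{ and }\ \E\xi\le-c\eta^{-2}\E\xi^2\qquad\Longrightarrow\qquad\E e^{c'\xi/\eta^2}\le1,\quad c'=\min\{c,1/C\}.
\end{equation}
The next estimate follows the proof of \cite[Proposition 3.2]{NRT}.

\begin{lemma}\label{lem:power}
Let $\|D_j\|\le\delta$ for all $j$, $\|W_1\|\le R$ and $R^2\ge N\delta$. Then $\|W_j\|^2\le2R^2$ for all $j$, and
\[
\|W^TW-(W_1^TW_1)^N\|\le N^2\delta(2R^2)^{N-1}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $\|W_{j+1}\|^2\le\|W_j\|^2+\delta$. Put $M_j=A_j^T(W_jW_j^T)^{N-j}A_j$, so that $M_1=(W_1^TW_1)^N$ and $M_N=W^TW$. Since $M_{j+1}=A_j^T(W_{j+1}^TW_{j+1})^{N-j}A_j$, we have $\|M_{j+1}-M_j\|\le(N-j)\delta(2R^2)^{N-1}$.
\end{proof}

\subsection{An invariant set for arbitrary sample orders}

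A ball need not be invariant for the first layer, because a sample that is almost orthogonal to the top singular vector of $W_1$ can increase $\|W_1\|$. We therefore flatten the ball in all directions that are orthogonal to some of the inputs.

Let $\mathcal E$ be the finite family of subspaces spanned by subsets of the inputs, including $\{0\}$. Let $\bar x=\max_i\|x_i\|$, and let $\omega>0$ be the minimum of $\operatorname{dist}(x_i,E)$ over $E\in\mathcal E$ and $x_i\notin E$. Define
\[
\mu_0=0,\qquad\mu_{l+1}=\mu_l+1+\frac2\omega\big(N\bar x(\mu_l+1)+2\big),
\]
and
\[
\mathcal K_R=\big\{W_1:\ \|W_1v\|^2\le(R^2-\mu_{\dim E}^2)\|v\|^2\ \text{ for all }E\in\mathcal E,\ v\in E^\perp\big\}.
\]
Every $W_1\in\mathcal K_R$ has norm at most $R$, and $\mathcal K_R$ contains all $W_1$ with $\|W_1\|^2\le R^2-\mu_{d_x}^2$.

\begin{proposition}\label{prop:invariant}
Let the architecture be arbitrary and $\delta>0$. For every sufficiently large $R$ there is $\bar\eta>0$ with the following property. If $W_1\in\mathcal K_R$, $\|D_j\|\le\delta$ for all $j$, and $\eta\le\bar\eta$, then $W_1^+\in\mathcal K_R$ for every sample.
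\end{proposition}

\begin{proof}
Fix $E\in\mathcal E$ of dimension $l$ and a unit vector $v\in E^\perp$. By \eqref{eq:grad},
\begin{equation}\label{eq:W1v}
\|W_1^+v\|^2=\|W_1v\|^2-2\eta\langle x,v\rangle\langle Wv,r\rangle+\eta^2\langle x,v\rangle^2\|b_1\|^2.
\end{equation}
We must show that this is at most $R^2-\mu_l^2$. If $x\in E$, nothing changes. All layers are bounded by Lemma~\ref{lem:power}, so the claim also holds for small $\bar\eta$ if $\|W_1v\|^2\le R^2-\mu_l^2-1$.

In the remaining case $x\notin E$, and the positive semidefinite matrix $H=R^2I-W_1^TW_1$ satisfies $\|H^{1/2}v\|\le\mu_l+1$. Let $v'$ be the orthogonal projection of $v$ onto $(E+\RR x)^\perp$, and let $t=\|v-v'\|$. Then $t=|\langle x,v\rangle|/\operatorname{dist}(x,E)$. The constraint belonging to $E+\RR x$ gives
\[
\mu_{l+1}(1-t)\le\mu_{l+1}\|v'\|\le\|H^{1/2}v'\|\le\mu_l+1+Rt.
\]
For $R\ge\mu_{d_x}$ we obtain $2Rt\ge\mu_{l+1}-\mu_l-1$, and therefore
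\begin{equation}\label{eq:angle}
R\,|\langle x,v\rangle|\ge N\bar x(\mu_l+1)+2.
\end{equation}
On the other hand, factoring a difference of $N$-th powers shows that
\[
\big\|\big(R^{2N}I-(W_1^TW_1)^N\big)v\big\|\le NR^{2N-2}\|Hv\|\le NR^{2N-1}(\mu_l+1).
\]
By Lemma~\ref{lem:power}, both $\|W^TW-(W_1^TW_1)^N\|$ and $|\langle Wv,y\rangle|$ are $O(R^{2N-2})$. For large $R$ it follows that
\[
\big|\langle Wv,r\rangle-R^{2N}\langle x,v\rangle\big|\le R^{2N-1}\big(N\bar x(\mu_l+1)+1\big).
\]
By \eqref{eq:angle}, $\langle Wv,r\rangle$ has the sign of $\langle x,v\rangle$ and modulus at least $R^{2N-1}$. Hence \eqref{eq:W1v} is at most $\|W_1v\|^2$ once $\eta\bar x\|b_1\|^2\le2R^{2N-1}$.
\end{proof}

The invariance is exact, so no error accumulates over the iterations. It remains to control the imbalance.

\subsection{Restoration of approximate balancedness}

Define
\[
p_j=\|b_j\|^2\|f_j\|^2,\qquad u_j=\|b_{j+1}\|^2\|W_j^Tf_j\|^2,\qquad v_j=\|f_{j-1}\|^2\|W_{j+1}b_j\|^2,
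\]
the first for $0\le j\le N$ and the other two for $1\le j\le N-1$.

\begin{lemma}\label{lem:telescope}
For every architecture and every sample, $u_jv_j\ge p_j^2$ and
\begin{equation}\label{eq:telescope}
\langle D,\Delta\rangle=p_0+p_N-\Gamma,\qquad\Gamma=p_1+p_{N-1}+\sum_{j=1}^{N-1}(u_j+v_j-2p_j),
\end{equation}
where all summands of $\Gamma$ are nonnegative. Moreover, $\|\Delta_j\|_F^2\le\|b_{j+1}\|^2\|f_{j-1}\|^2(u_j+v_j)$.
\end{lemma}

\begin{proof}
We have $f_j^TD_jf_j=\|f_{j+1}\|^2-\|W_j^Tf_j\|^2$ and $b_j^TD_jb_j=\|W_{j+1}b_j\|^2-\|b_{j-1}\|^2$. Thus
\[
\langle D_j,\Delta_j\rangle=(p_{j+1}-2p_j+p_{j-1})-(u_j+v_j-2p_j),
\]
and the second differences telescope. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:CS}
\|f_j\|^2\le\|f_{j-1}\|\|W_j^Tf_j\|,\qquad\|b_j\|^2\le\|b_{j+1}\|\|W_{j+1}b_j\|.
\end{equation}
Multiplying these shows $p_j^2\le u_jv_j$, and hence $u_j+v_j\ge2p_j$. The last claim follows from \eqref{eq:CS} and $\|\Delta_j\|_F^2\le\|b_{j+1}\|^4\|f_j\|^4+\|f_{j-1}\|^4\|b_j\|^4$.
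\end{proof}

The positive terms in \eqref{eq:telescope} are $p_0=\|W^Tr\|^2\|x\|^2$ and $p_N=\|r\|^2\|Wx\|^2$. They depend only on the product $W$. We now show that $\Gamma$ dominates them on average when the imbalance is large.

\begin{proposition}\label{prop:drift}
Let the data be noisy and $M\ge1$. Assume that $N=2$ or that all hidden widths equal $h$. Let $\Omega$ be the set of tuples with $\|W\|\le M$, where in the case $N\ge3$, $h\ge2$ we also require $\sigma_h(W)\ge1/M$. There is $a_0$ such that for every $\rho$ there is $c>0$ with
\[
\E\langle D,\Delta\rangle\le-c\big(\E\|\Delta\|_F^2+\|W\|^2\big)\qquad\text{whenever }\W\in\Omega,\ \D(\W)\ge a_0,\ \|\W\|_F\le\rho.
\]
\end{proposition}

\begin{proof}
The constants implicit in $\lesssim$ and $\asymp$ depend only on the data, the architecture and $M$. Since the data are noisy, compactness of the unit sphere gives, with $z=(x,y)$,
\begin{equation}\label{eq:three}
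\E\langle w_1,z\rangle^2\langle w_2,z\rangle^2\langle w_3,z\rangle^2\gtrsim\|w_1\|^2\|w_2\|^2\|w_3\|^2.
\end{equation}
The same holds with two factors. For a vector $w$, the linear form $z\mapsto\langle w,r\rangle$ has norm at least $\|w\|$. Using top singular vectors, we conclude that on $\Omega$
\begin{equation}\label{eq:two}
\E\|B^Tr\|^2\|Ax\|^2\asymp\|A\|^2\|B\|^2
\end{equation}
for all matrices $A,B$ of matching sizes. In particular, $\E p_j\asymp\|A_j\|^2\|B_j\|^2$ and $\E(p_0+p_N)\asymp\|W\|^2$.

\textbf{Step 1:} We claim that $\W\in\Omega$ and $\E\Gamma<2\E(p_0+p_N)$ imply $\|\W\|_F\lesssim1$. Under these assumptions $W\ne0$ and $\E\Gamma\lesssim\|W\|^2$. If $N=2$, then $\E\Gamma=\E(u_1+v_1)\asymp\|W_1\|^4+\|W_2\|^4$, which proves the claim.

Let $N\ge3$. Then $\|W\|\lesssim\sigma_h(W)$, also for $h=1$. Since $W=B_jW_jA_{j-1}$,
\begin{equation}\label{eq:cond}
\E\Gamma\lesssim\sigma_h(W)^2\le\|B_j\|^2\sigma_h(W_j)^2\|A_{j-1}\|^2,\qquad j=1,\dots,N.
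\end{equation}
We first show that $\|W_j\|\lesssim\sigma_h(W_j)$ for all $j$. For $j=1$ and $j=N$ this follows from \eqref{eq:cond}, because $\Gamma\ge p_1$ and $\Gamma\ge p_{N-1}$. Let $2\le j\le N-1$ and assume it for the earlier layers, so that $\|A_{j-1}\|\lesssim\sigma_h(A_{j-1})$. Let $t_1\ge\dots\ge t_h$ be the eigenvalues of $H=W_j^TW_j$, with orthonormal eigenvectors $e_1,\dots,e_h$. If $t_h>t_1/2$, there is nothing to prove. Otherwise, Lagrange's identity gives, for $f=f_{j-1}$,
\[
\|f\|^2\|Hf\|^2-\langle f,Hf\rangle^2\ge\tfrac14t_1^2\langle e_1,f\rangle^2\langle e_h,f\rangle^2.
\]
We combine this with $u_j+v_j\ge2\sqrt{u_jv_j}$ and the second inequality in \eqref{eq:CS} to obtain
\[
u_j+v_j-2p_j\ge2\|b_j\|^2\big(\|f\|\|Hf\|-\langle f,Hf\rangle\big)\ge\frac{t_1\|b_j\|^2\langle e_1,f\rangle^2\langle e_h,f\rangle^2}{4\bar x^2\|A_{j-1}\|^2}.
\]
The vectors $A_{j-1}^Te_1$ and $A_{j-1}^Te_h$ have norm at least $\sigma_h(A_{j-1})$. Hence \eqref{eq:three} yields $\E\Gamma\gtrsim\|B_j\|^2\|W_j\|^2\|A_{j-1}\|^2$. Comparison with \eqref{eq:cond} completes the induction.

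It follows that the norm of any product of consecutive layers is comparable to the product of their norms. Since $\|W_j^TA_j\|\ge\|A_j\|^2/\|A_{j-1}\|$ and $\|B_jW_{j+1}^T\|\ge\|B_j\|^2/\|B_{j+1}\|$, we deduce from \eqref{eq:two} that
\[
\|W\|^2\left(\frac{\|W_j\|^2}{\|W_{j+1}\|^2}+\frac{\|W_{j+1}\|^2}{\|W_j\|^2}\right)\lesssim\E(u_j+v_j)\le\E\Gamma+2\E p_j\lesssim\|W\|^2.
\]
All layers thus have comparable norms, and $\|W_j\|\asymp\|W\|^{1/N}\lesssim1$.

\textbf{Step 2:} By Step 1 and \eqref{eq:telescope}, there is $a_0$ such that $\E\langle D,\Delta\rangle\le-\frac12\E\Gamma$ on $\Omega\cap\{\D\ge a_0\}$. Moreover, $\E\Gamma\ge\E p_1\gtrsim\|W\|^2$. Now let $\|\W\|_F\le\rho$, and allow $C$ to depend on $\rho$. We have $\E p_j\le C\,\E\Gamma$ for $1\le j\le N-1$. This is clear for $N=2$. For $h=1$ it follows from $\|A_j\|\|B_j\|=\|W\|$, and in the remaining case from $\|W\|\ge1/M$. Lemma~\ref{lem:telescope} then gives $\E\|\Delta\|_F^2\le C\sum_j\E(u_j+v_j)\le C\,\E\Gamma$.
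\end{proof}

By \eqref{eq:Dstep}, the increment of the imbalance is
\begin{equation}\label{eq:Dinc}
\xi=\D(\W^+)-\D(\W)=2\eta^2\langle D,\Delta\rangle+\eta^4\|\Delta\|_F^2.
\end{equation}
At the points covered by Proposition~\ref{prop:drift} and for small $\eta$, we have $\E\xi\le-c\eta^2\E\|\Delta\|_F^2$ and $|\xi|\le C\eta^2\|\Delta\|_F$. So $\xi$ satisfies the hypotheses of \eqref{eq:mgf}, even near points where the noise vanishes.

\subsection{Boundedness of stochastic gradient descent}

Proposition~\ref{prop:drift} needs a bound on $W$ that does not depend on the imbalance, which Proposition~\ref{prop:invariant} does not provide. We close this gap by adding a small multiple of a function of the loss to $\D$.

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Choose $M\ge1$ with $\|W\|\le M$ on $\{L^N\le L_0+2\}$, and let $a_0$ be given by Proposition~\ref{prop:drift}. Put $a=1+\max\{a_0,\sup_{\mathcal B}\D\}$, and let $T$ be the first $k$ with $\D(\W(k))\ge a+1$. Apply Proposition~\ref{prop:invariant} with $\delta=\sqrt{a+1}$ and with $R$ so large that $W_1\in\mathcal K_R$ on $\mathcal B$. By induction and Lemma~\ref{lem:power}, there is $\rho$ such that $\|\W(k)\|_F\le\rho$ for all $k<T$. Thus $T_\rho\ge T$.

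Let $F=\max\{L^N-L_0-1,0\}^3$, a $C^2$ function. For a constant $\lambda>0$ to be chosen, consider
\[
\xi=\D(\W^+)-\D(\W)+\lambda\eta\big(F(\W^+)-F(\W)\big).
\]
On the ball of radius $\rho$ we have $|\xi|\le C\eta^2$ and
\[
\E\xi=\eta^2\big(2\E\langle D,\Delta\rangle-\lambda\langle\nabla F,\nabla L^N\rangle\big)+O(\eta^3),\qquad\langle\nabla F,\nabla L^N\rangle\ge0.
\]
Suppose in addition that $\D(\W)\ge a_0$. There are three cases.
\begin{itemize}
\item[(1)] $L^N\ge L_0+2$. Homogeneity gives $\langle\W,\nabla L^N\rangle=N\,\E\langle r,Wx\rangle\ge N(L^N-L_0)$, so $\|\nabla L^N\|_F\ge2N/\rho$. We fix $\lambda$ so large that $\E\xi\le-\eta^2$ in this case for all small $\eta$.
\item[(2)] $L_0+\frac12\le L^N\le L_0+2$. Here $\|W\|$ is bounded away from zero, so Proposition~\ref{prop:drift} gives $\E\xi\le-c\eta^2$ for small $\eta$.
\item[(3)] $L^N\le L_0+\frac12$. For small $\eta$ we have $F(\W)=F(\W^+)=0$, so $\xi$ is given by \eqref{eq:Dinc}.
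\end{itemize}
In each case \eqref{eq:mgf} applies. Set $V_k=\D(\W(k))+\lambda\eta_kF(\W(k))$. Since $\eta_{k+1}\le\eta_k$, the increment $V_{k+1}-V_k$ is at most the corresponding $\xi$. Decrease $\bar\eta$ so that $\lambda\bar\eta F\le1$ and $|\xi|\le\frac12$ on the ball. Then $V_0\le a$, and $V_T\ge a+1$ if $T<\infty$. For $k<T$, the inequality $V_k>a$ implies $\D(\W(k))\ge a_0$. Lemma~\ref{lem:barrier} with $b=1$ and $\varepsilon_k=\eta_k^2/c'$ now gives the asserted bound for $\PP(T\le n)$.
\end{proof}

\section{Convergence to a global minimum and convergence of the loss}\label{sec:conv}

We first estimate the change of the loss in one step. For use in Section~\ref{sec:unstable}, we allow the sample to be drawn from any probability vector $\pi$. We write $\E_\pi$ for the corresponding expectation and $L_\pi=\sum_i\pi_i\ell_i$.

\begin{lemma}\label{lem:loss}
Given $M,g>0$, there are $c,C>0$ with the following property. Let $\rho\ge1$, $\|\W\|_F\le\rho$, $\|W\|\le M$ and $\eta\rho^{4N-2}\le\varepsilon\le c$. Then $\xi=L_\pi(\W^+)-L_\pi(\W)$ satisfies $|\xi|\le C\varepsilon$. If also $\rho\|\nabla L_\pi(\W)\|_F\ge g$, then
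\[
\E_\pi\xi\le-\frac{\eta g^2}{2\rho^2},\qquad\E_\pi e^{c\xi/\varepsilon}\le1.
\]
\end{lemma}

\begin{proof}
We have $\|G\|_F\le C\rho^{N-1}$, and the Hessian of $L_\pi$ is $O(\rho^{2N-2})$ on the ball of radius $2\rho$. Hence $\xi=-\eta\langle\nabla L_\pi,G\rangle+O(\eta^2\rho^{4N-4})$, which gives the first claim. The remainder is at most $C\eta\varepsilon/\rho^2$. Under the gradient condition this is at most $\frac\eta2\|\nabla L_\pi\|_F^2$ if $c$ is small, which gives the second claim. For $\lambda>0$, Hoeffding's lemma yields
\[
\E_\pi e^{\lambda\xi}\le\exp\Big(\lambda\eta\|\nabla L_\pi\|_F^2\big(-\tfrac12+C\lambda\eta\rho^{2N-2}\big)\Big),
\]
and we take $\lambda=c/\varepsilon$.
\end{proof}

For $L^N$ the gradient condition holds away from $\mathcal V$. Indeed,
\[
(\nabla_{W_N}L^N)W_N^T=\nabla L^1(W)W^T,\qquad W_1^T\nabla_{W_1}L^N=W^T\nabla L^1(W),
\]
and both right-hand sides vanish exactly when $W$ is critical for $L^1$ among the matrices of its rank. If $XX^T$ has full rank, the sublevel sets of $L^1$ are compact. For every compact interval $J$ disjoint from $\mathcal V$ there is therefore $g>0$ with
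\begin{equation}\label{eq:gradbound}
\|\W\|_F\|\nabla L^N(\W)\|_F\ge g\qquad\text{whenever }L^N(\W)\in J.
\end{equation}

\begin{lemma}\label{lem:conv}
Let $XX^T$ have full rank, $M>0$ and $\rho_k\ge1$. Assume that $\sum_k\eta_k/\rho_k^2=\infty$ and that $\eta_k\rho_k^{4N-2}\le\varepsilon_k$ for a nonincreasing sequence with $\varepsilon_k\log k\to0$. On the event that $\|\W(k)\|_F\le\rho_k$ and $\|W(k)\|\le M$ for all $k$, the loss $L^N(\W(k))$ almost surely converges to an element of $\mathcal V$.
\end{lemma}

\begin{proof}
We stop when one of the two bounds fails, and all probabilities below refer to the event that this never happens. Let $J$ be a compact interval with distinct rational endpoints that is disjoint from $\mathcal V$. By \eqref{eq:gradbound} and Lemmas~\ref{lem:barrier} and \ref{lem:loss}, an upcrossing of $J$ after a large time $k_0$ has probability at most $\sum_{k\ge k_0}e^{-c/\varepsilon_k}$. This tends to zero as $k_0\to\infty$. Almost surely every such $J$ is therefore upcrossed finitely often, and the loss converges. By Lemma~\ref{lem:loss} and optional stopping, the probability of staying in $J$ from time $k_0$ to time $n$ is at most $C/\sum_{k_0\le k<n}\eta_k\rho_k^{-2}$. Hence the limit lies in $\mathcal V$ almost surely.
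\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
Let $L_*=\min L^N$. Choose $b>0$ with $(L_*,L_*+3b]\cap\mathcal V=\emptyset$. For $N\ge3$, the Eckart--Young theorem and $h\le\rank(YX^T)$ show that the minimum of $L^1$ over matrices of rank less than $h$ exceeds $L_*$. After decreasing $b$, compactness gives $M$ such that $\{L^N\le L_*+3b\}$ is contained in the set $\Omega$ of Proposition~\ref{prop:drift}. Put $a=\max\{a_0,\D(\W(0))+1\}$.

Gradient flow has loss below $L_*+b$ at some time $t_0$, and it conserves $\D$. Let $k_0$ be the first index with $\sum_{k<k_0}\eta_k\ge t_0$. Until SGD leaves a fixed neighborhood of this piece of the flow, it is the Euler scheme perturbed by a martingale with increments at most $C\eta_k$. Also $\sum_{k<k_0}\eta_k^2\le\eta_0(t_0+1)$. For small $\bar\eta$, the maximal Azuma inequality and the discrete Gronwall lemma therefore give
\[
L^N(\W(k_0))\le L_*+2b,\qquad\D(\W(k_0))\le a,
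\]
except with probability $Ce^{-c/\eta_0}$.

On this event, let $T$ be the first $k\ge k_0$ with $L^N(\W(k))\ge L_*+3b$ or $\D(\W(k))\ge a+1$. By \eqref{eq:NRT}, the iterates lie in a fixed ball for $k_0\le k<T$. We apply Lemma~\ref{lem:barrier} twice. For the loss and the interval $(L_*+2b,L_*+3b)$ we use Lemma~\ref{lem:loss} and \eqref{eq:gradbound}. For $\D$ and the interval $(a,a+1)$ we use \eqref{eq:Dinc} and \eqref{eq:mgf}. This gives $\PP(T<\infty)\le2\sum_ke^{-c/\eta_k}$. Decreasing $c$ and $\bar\eta$ absorbs the constant factors.

If $T=\infty$, the iterates are bounded. By Lemma~\ref{lem:conv} with constant $\rho_k$, the loss converges almost surely to an element of $\mathcal V\cap[L_*,L_*+3b]$, which must be $L_*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Choose an interval $[a,a+b]$ that is disjoint from $\mathcal V$ and lies strictly between $L^N(\W(0))$ and $L^N(\W(0))+\varepsilon$. Let $T$ be the first time at which the loss is at least $a+b$. There is $M$ with $\|W(k)\|\le M$ for $k<T$. Put $\tau_k=\sum_{l<k}\eta_l^2$ and $\rho_k^4=K(1+\tau_k)$, where $K\ge1$. Since $(1-2\gamma)(N-\frac12)<\gamma$, there is $\kappa>0$ such that, for $\eta\le1$,
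\[
\eta_k\rho_k^{4N-2}\le\varepsilon_k:=C_K\,\eta\,(k+1)^{-\kappa}.
\]
Moreover, $\sum_k\eta_k/\rho_k^2=\infty$.

Let $\varepsilon_0\le1$, $k<T$ and $\|\W(k)\|_F\le\rho_k$. Then $\langle D,\Delta\rangle\le p_0+p_N\le C$ by Lemma~\ref{lem:telescope}, and $\eta_k^2\|\Delta\|_F^2\le C\eta_k^2\rho_k^{4N-4}\le C$. So $\D(\W(k+1))\le\D(\W(k))+C_1\eta_k^2$, where $C_1$ does not depend on $K$. By \eqref{eq:NRT}, we can choose $K$ such that $\|W\|\le M$ and $\D(\W)\le\D(\W(0))+C_1\tau_k$ imply $\|\W\|_F\le\rho_k$. By induction, $\|\W(k)\|_F\le\rho_k$ for all $k<T$.

Now \eqref{eq:gradbound} and Lemmas~\ref{lem:barrier} and \ref{lem:loss} give $\PP(T<\infty)\le\sum_ke^{-c/\varepsilon_k}$, which tends to zero with $\eta$. Lemma~\ref{lem:conv} completes the proof.
\end{proof}

\section{Unboundedness for slowly decaying step sizes}\label{sec:unstable}

Throughout this section the network has a bottleneck and (G1) holds. We fix $\rho\ge1$ and allow all constants to depend on it. Put $S_\pi(\W)=\E_\pi\|G\|_F^2$.

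\subsection{Growth of the imbalance without label noise}

If the labels are linear in the inputs, the noise in the first layer vanishes at critical points. The noise in the other layers persists, and it pushes the imbalance in one direction.

\begin{lemma}\label{lem:growth}
Let the support of $\pi$ contain at least $h+1$ samples, and let $y_i=\Phi x_i$ on this support for some matrix $\Phi$.
\begin{itemize}
\item[(1)] If $L_\pi(\W)<L_\pi(0)$, then $S_\pi(\W)>0$.
\item[(2)] There are $C_0,\bar\eta>0$ such that SGD with samples drawn from $\pi$ and $\eta_0\le\bar\eta$ satisfies $\E_\pi\sum_{k<T_\rho}\eta_k^2S_\pi(\W(k))\le C_0$ for every initialization.
\end{itemize}
\end{lemma}

\begin{proof}
(1) If $G=0$ for a sample, then $r(Wx)^T=G_NW_N^T=0$ and $W^Trx^T=W_1^TG_1=0$. So either $Wx=y$, or $Wx=0$ and $W^Ty=0$. Suppose that this holds on the whole support. Since $L_\pi(\W)<L_\pi(0)$, some sample $j$ has $Wx_j=y_j$. A sample $i$ of the second kind would give $\langle y_i,y_j\rangle=0$. Hence all samples in the support are fitted exactly, which contradicts $\rank W\le h$.

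(2) Let $\Sigma=\E_\pi xx^T$ and $\Lambda=B_1^T(W-\Phi)$. Then $G_1=\Lambda xx^T$ and $\nabla_{W_1}L_\pi=\Lambda\Sigma$. Every input in the support lies in the range of $\Sigma$. Thus there is a constant $\lambda$ with $N\,\E_\pi\|G_1\|_F^2\le\lambda\|\nabla L_\pi\|_F^2$ for all $\W$.

Let $\psi(\W)=\|\W\|_F^2-N\|W_1\|_F^2$. Since $\langle W_j,G_j\rangle$ does not depend on $j$,
\[
\psi(\W^+)-\psi(\W)=\eta^2\big(\|G\|_F^2-N\|G_1\|_F^2\big).
\]
On the ball, Taylor's formula gives $\E_\pi L_\pi(\W^+)\le L_\pi(\W)-\eta\|\nabla L_\pi\|_F^2+C\eta^2S_\pi$. Put $V_k=\psi(\W(k))-\lambda\eta_kL_\pi(\W(k))$. Using $\eta_{k+1}\le\eta_k$, we obtain for $k<T_\rho$ and small $\bar\eta$
\[
\E_\pi[V_{k+1}-V_k\mid\mathcal F_k]\ge(1-C\lambda\eta_k)\eta_k^2S_\pi(\W(k))\ge\tfrac12\eta_k^2S_\pi(\W(k)).
\]
Since $V_k$ is uniformly bounded for $k\le T_\rho$, the claim follows.
\end{proof}

By (G1), any $h+1$ samples have labels that are linear in the inputs, however noisy the full data set is. This produces sequences of samples along which SGD escapes.

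\begin{proposition}\label{prop:escape}
For every $\varepsilon>0$ there are $C,\bar\eta>0$ with the following property. Let $\eta_k\le\bar\eta$ and $\|\W(k)\|_F\le\rho$, and suppose that
\begin{equation}\label{eq:good}
\ell_i(\W(k))\le\ell_i(0)-\varepsilon\qquad\text{for some }i.
\end{equation}
If $w\in\NN$ satisfies $w\eta_{k+w}^2\ge C$, then for some choice of the next $w$ samples the iterates leave the ball of radius $\rho$ by time $k+w$.
\end{proposition}

\begin{proof}
For each $i$ fix a probability vector $\pi$ supported on exactly $h+1$ samples. We give $i$ so much weight that, on the ball, $\ell_i\le\ell_i(0)-\varepsilon$ implies $L_\pi\le L_\pi(0)-\varepsilon/2$. The polynomial $L_\pi$ has finitely many critical values. Choose an interval $[a,a+b]\subset(L_\pi(0)-\varepsilon/2,L_\pi(0))$ that contains none of them. By Lemma~\ref{lem:growth}(1) and compactness, $S_\pi\ge s_0>0$ on the part of the ball where $L_\pi\le a+b$.

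Let $C\ge2C_0/s_0$. Draw samples from $\pi$, from time $k$ until the first time $n$ with $\sum_{k\le l<n}\eta_l^2\ge C$. Then $n\le k+w$, and the sum is at most $C+1$. By Lemmas~\ref{lem:barrier} and \ref{lem:loss}, the probability that $L_\pi$ reaches $a+b$ in this period without an exit from the ball is at most
\[
\sum_{k\le l<n}e^{-c/\eta_l}\le(C+1)\sup_{\eta\le\bar\eta}\eta^{-2}e^{-c/\eta}\le\frac14
\]
for small $\bar\eta$. By Lemma~\ref{lem:growth}(2) and Markov's inequality, the probability of staying both in the ball and below $a+b$ is at most $\frac12$. An exit therefore has positive probability, so some sequence of samples causes one.
\end{proof}

\subsection{Escape from the origin for two layers}

Now let $N=2$ and assume (G2). We identify $\W$ with the matrix $Z$ below and put
\[
Z=\begin{pmatrix}W_2\\W_1^T\end{pmatrix},\qquad J_i=\begin{pmatrix}0&y_ix_i^T\\x_iy_i^T&0\end{pmatrix}.
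\]
Then
\begin{equation}\label{eq:linear}
Z^+=Z+\eta J_iZ+O(\eta\|Z\|_F^3),\qquad\ell_i(Z)=\ell_i(0)-\tfrac12\langle Z,J_iZ\rangle+O(\|Z\|_F^4).
\end{equation}

\begin{lemma}\label{lem:reach}
For suitable $C$ and $\bar\eta$, Proposition~\ref{prop:escape} remains true with \eqref{eq:good} replaced by $\|Z(k)\|_F^2>\eta_k$.
\end{lemma}

\begin{proof}
The matrix $J_i$ has exactly one positive eigenvalue, with eigenvector $(y_i/\|y_i\|,x_i/\|x_i\|)$. These vectors span the whole space. Hence there is $t_0$ such that for every $Z$ with $\|Z\|_F=1$ there is $i$ for which
\begin{equation}\label{eq:expand}
Z'=e^{t_0J_i}Z\qquad\text{satisfies}\qquad\|Z'\|_F\ge3,\quad\langle Z',J_iZ'\rangle\ge1.
\end{equation}

Let $U$ be the open set on which $\ell_i<\ell_i(0)$ for some $i$. We claim that every $Z\ne0$ can be moved into $U$ by following the gradient flows of finitely many $\ell_i$ in turn. Otherwise the closure $\mathcal R$ of the set reachable from $Z$ is forward invariant under these flows and disjoint from $U$. On $\mathcal R$, the derivative of $\|Z\|_F^2$ along the flow of $\ell_i$ is
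\[
-4\big(\ell_i-\ell_i(0)\big)-2\|Wx_i\|^2\le-2\|Wx_i\|^2.
\]
At a point $Z_*\in\mathcal R$ of minimal norm we therefore have $Wx_i=0$ and $\ell_i=\ell_i(0)$ for all $i$. Since $\ell_i$ cannot decrease further, $0=\nabla\ell_i(Z_*)=-J_iZ_*$ for all $i$, and so $Z_*=0$. The flows do not reach the equilibrium $0$ in finite time, so $\mathcal R$ contains arbitrarily small nonzero points. By \eqref{eq:linear} and \eqref{eq:expand}, one of the flows moves such a point into $U$. This contradiction proves the claim.

For SGD, \eqref{eq:linear} and \eqref{eq:expand} give $\rho_0,\bar\eta>0$ with the following property. If $0<\|Z\|_F\le\rho_0$, then repeating a suitable sample until the step sizes add up to $t_0$ at least doubles the norm. After $O(\log(1/\eta_k))$ such blocks we have $\|Z\|_F\ge\rho_0$. By the claim and compactness, finitely many concatenations of flows suffice to move each point of $\{\rho_0\le\|Z\|_F\le\rho\}$ to a point with $\ell_i\le\ell_i(0)-2\varepsilon$ for some $i$, where $\varepsilon>0$ is fixed. For small $\bar\eta$, their Euler approximations reach \eqref{eq:good}.

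All this takes $O(\log(1/\eta_k)/\eta_{k+w})=O(\eta_{k+w}^{-2})$ steps. Unless the ball has already been left, Proposition~\ref{prop:escape} applies to the remaining steps if $C$ is large enough.
\end{proof}

It remains to show that SGD does not spend nearly all its time close to the origin. As is customary for random linear systems, cf.\ \cite{BS}, we correct $\log\|Z\|_F^2$ by a function of the direction of $Z$. Let $\bar J=\E J_i$, and let $P$ be the orthogonal projection onto the sum of its eigenspaces with positive eigenvalues. Put
\[
s=\frac{\|PZ\|_F^2}{\|Z\|_F^2},\qquad\chi(Z)=1-(1-s)^3\in[0,1].
\]

\begin{lemma}\label{lem:origin}
There are $\lambda,c,C,\bar\eta>0$ such that, for $0<\|Z\|_F\le\rho$ and $\eta\le\bar\eta$, we have $Z^+\ne0$, and
\[
\xi=\log\frac{\|Z^+\|_F^2}{\|Z\|_F^2}+\frac\lambda\eta\big(\chi(Z^+)-\chi(Z)\big)
\]
satisfies $|\xi|\le C$ and $\E\xi\ge c\eta-C\,\mathbf 1\{\|Z\|_F^2>\eta\}$.
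\end{lemma}

\begin{proof}
On the ball, $\|Z^+-Z\|_F\le C\eta\|Z\|_F$. This gives $Z^+\ne0$ and the bound on $|\xi|$. It remains to show $\E\xi\ge c\eta$ when $\|Z\|_F^2\le\eta$. We divide $Z$ and $Z^+$ by $\|Z\|_F$, so that $\|Z\|_F=1$ and $Z^+=Z+\eta J_iZ+O(\eta^2)$.

We first note that $\E\|PJ_iZ\|_F^2\ge c_0>0$. Indeed, suppose that $z=(z_1,z_2)$ satisfies $PJ_iz=0$ for all $i$. If $u,v$ are left and right singular vectors of $YX^T$ for a positive singular value, then $(u,v)$ lies in the range of $P$. Hence $y_i^T(uz_2^T+z_1v^T)x_i=0$ for all $i$, and (G2) gives $uz_2^T+z_1v^T=0$. So $z_1$ is parallel to $u$ and $z_2$ to $v$. There are two orthogonal such pairs, and therefore $z=0$.

Let $\sigma$ be the smallest positive eigenvalue of $\bar J$. Expanding the quotient that defines $s$ gives
\[
s^+-s=2\eta\big(\langle PZ,J_iZ\rangle-s\langle Z,J_iZ\rangle\big)+\eta^2\|PJ_iZ\|_F^2+O(\eta^2\sqrt s+\eta^3).
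\]
The expression in the first parentheses is $O(\sqrt s)$, and its mean is at least $\sigma s(1-s)$. Using $C\sqrt s\le c_0/2+C's$, we find
\[
\E(s^+-s)\ge2\sigma\eta s(1-s)+\tfrac12c_0\eta^2-C\eta^2s-C\eta^3,\qquad|s^+-s|\le C(\eta\sqrt s+\eta^2).
\]
Write $t=1-s$. The increment of $\chi$ equals $3t^2(s^+-s)-3t(s^+-s)^2+(s^+-s)^3$, so
\[
\E\chi(Z^+)-\chi(Z)\ge s\big(6\sigma\eta t^3-C\eta^2t\big)+c_0\eta^2t^2-C\eta^3\ge c_0\eta^2t^2-C\eta^{5/2}.
\]
Furthermore, $\E\log\|Z^+\|_F^2=2\eta\langle Z,\bar JZ\rangle+O(\eta^2)\ge2\eta(\sigma-2\|\bar J\|t)-C\eta^2$. With $\lambda=4\|\bar J\|^2/(c_0\sigma)$ we have $\lambda c_0t^2-4\|\bar J\|t\ge-\sigma$. Hence $\E\xi\ge\sigma\eta-C\eta^{3/2}$.
\end{proof}

Let $\xi_k$ be the value of $\xi$ at step $k$. Since $\chi\ge0$ and $1/\eta_k$ is nondecreasing, $\xi_k$ is at most the increment of $\log\|Z(k)\|_F^2+\lambda\chi(Z(k))/\eta_k$. Suppose that $\eta_{k_0}\le\bar\eta$, $Z(k_0)\ne0$, and that the iterates lie in the ball for $k_0\le k<n$. Then
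\begin{equation}\label{eq:sumxi}
\sum_{k=k_0}^{n-1}\xi_k\le C+\frac\lambda{\eta_n}-\log\|Z(k_0)\|_F^2.
\end{equation}

\subsection{Unboundedness of stochastic gradient descent}

\begin{proof}[Proof of Theorem~\ref{thm:unstable}]
For (a)--(c) it suffices to argue, for each integer $\rho$, on the event $\{T_\rho=\infty\}$. Let $k_0$ be so large that $\eta_{k_0}$ is below the relevant thresholds $\bar\eta$.

(a) Apply Lemma~\ref{lem:growth}(2) from time $k_0$ with uniform $\pi$. Almost surely $\sum_k\eta_k^2S_\pi(\W(k))<\infty$, so $\liminf_kS_\pi(\W(k))=0$. The iterates thus have an accumulation point with $S_\pi=0$. By Lemma~\ref{lem:growth}(1), its loss is at least $L_0$.

(b) Fix a rational $\varepsilon>0$. Call $k\ge k_0$ \emph{good} if $L^N(\W(k))\le L_0-\varepsilon$, which implies \eqref{eq:good}. For large $n$, the number $w=\lfloor\log n/(4\log m)\rfloor$ satisfies $w\le n$ and $w\eta_{2n}^2\ge C$. By Proposition~\ref{prop:escape}, after each good time $k\le n$ the conditional probability of an exit within $w$ steps is at least $m^{-w}\ge n^{-1/4}$. We apply this at the first good time, then at the first good time at least $w$ steps later, and so on. This gives
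\[
\PP\big(T_\rho=\infty\text{ and there are at least }\sqrt n\text{ good times up to }n\big)\le(1-n^{-1/4})^{\lfloor\sqrt n/w\rfloor}.
\]
The right-hand side is summable in $n$. By the Borel--Cantelli lemma, almost surely on $\{T_\rho=\infty\}$ there are fewer than $\sqrt n$ good times up to $n$, for all large $n$.

(c) Each step of SGD is a polynomial map that fixes $0$ and has the invertible derivative $I+\eta_kJ_i$ there. Each finite composition of steps is thus a nonzero polynomial map, and its zero set is a null set. For almost all initializations we therefore have $Z(k)\ne0$ for all $k$ and all sequences of samples.

Now call $k\ge k_0$ good if $\|Z(k)\|_F^2>\eta_k$. By Lemma~\ref{lem:reach} and the argument in (b), there are eventually fewer than $\sqrt n$ good times up to $n$. Lemma~\ref{lem:origin} and Azuma's inequality then give, almost surely on $\{T_\rho=\infty\}$,
\[
\sum_{k=k_0}^{n-1}\xi_k\ge c(n-k_0)\eta_n-O(n^{2/3}).
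\]
Since $\eta_n\ge(\log n)^{-1/2}$ for large $n$, this contradicts \eqref{eq:sumxi}. Hence $\PP(T_\rho=\infty)=0$.

(d) Let $w=\lceil C/\eta^2\rceil$, with $C$ from Lemma~\ref{lem:reach}, and let $\nu$ be the number of $k<T_\rho$ with $\|Z(k)\|_F^2>\eta$. Each of the successive attempts described in (b) accounts for at most $w$ such times and succeeds with probability at least $m^{-w}$. Thus $\E\nu\le wm^w$. Lemma~\ref{lem:origin}, \eqref{eq:sumxi} and optional stopping give
\[
c\eta\,\E\min\{T_\rho,n\}\le Cwm^w+C+\frac\lambda\eta-\log\|Z(0)\|_F^2.
\]
Letting $n\to\infty$ completes the proof.
\end{proof}

\end{document}
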